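\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cL{\mathcal{L}}
\def\FS{\mathsf{FS}}
\def\tgrad{\tilde{\nabla}}
\def\hy{\hat{y}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\dist}{dist}

\title{Distance to Feasibility: A Short Proof of the\\ Training Guarantee for FSNet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FSNet, introduced by Nguyen and Donti, corrects the output of a neural network by $K$ gradient steps on the constraint violation. Its main theorem says that $T$ steps of stochastic gradient descent reach a point where the loss with exact correction has expected gradient norm $\bigO(T^{-1/4}+\gamma^K)$. The original proof combines a quoted estimate for gradient descent, which needs repair, with a chain of three moment bounds. We give a short, self-contained proof under the same assumptions and with the same $\gamma$. One inequality, obtained by maximizing over a ball, controls the whole correction step, and one Lipschitz estimate replaces the moment bounds. The coefficient of $\gamma^K$, which has order $T$ in the original proof, drops to order $\sqrt{T}$. A few more lines make it independent of $T$, for all large $K$, whenever the training problems have finite optimal values. Examples show that neither condition can be removed from this last statement.
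\end{abstract}

\section{Introduction}

A neural network (NN) trained to solve a family of constrained problems answers quickly, but its answers usually violate the constraints. One remedy is to append an iterative correction and train through it \cite{dc3}. In FSNet \cite{fsnet}, the correction is gradient descent on the squared violation. Only $K$ correction steps are run during training, so stochastic gradient descent (SGD) sees a surrogate $L$ of the intended loss $\cL$. The main theorem of Nguyen and Donti \cite[Theorem~2]{fsnet} states that some iterate $\theta_t$ among the first $T$ satisfies
\begin{equation}\label{eq:target}
\E\|\nabla L(\theta_t)\|^2\le\bigO(T^{-1/2}),\qquad
\E\|\nabla\cL(\theta_t)\|\le\bigO(T^{-1/4}+\gamma^K).
\end{equation}
Here $\gamma=1-\mu_\phi/L_\phi$, where $\mu_\phi$ and $L_\phi$ are the Polyak--\L{}ojasiewicz (PL) and smoothness constants of the violation.

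The first bound is standard. The second needs two facts: the correction converges at rate $\gamma^K$, and the predictions do not drift too far from feasibility during training. In \cite{fsnet}, the first fact is quoted, and the second comes from bounding in turn the second moment of the weights, the second moment of the outputs, and the expected violation. We prove both directly, measuring a prediction by its \emph{distance} to the minimizers of the violation.

This paper contributes the following.
\begin{itemize}
\item \textbf{One inequality for the correction.} The suitably scaled square root of the violation gap falls at each step by at least the length of that step. This gives both the convergence of the iterates and the rate $\gamma^K$.
\item \textbf{A short proof of the training guarantee.} Distance to a set is $1$-Lipschitz, so the triangle inequality controls the drift. The only optimization result used without proof is the quadratic bound for smooth functions.
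\item \textbf{Constants independent of the training horizon.} For problems with finite optimal values and large $K$, the loss itself bounds the distance. Then \eqref{eq:target} holds with constants independent of both $T$ and $K$, which the original argument does not give.
\end{itemize}

\section{Related Work}\label{sec:related}

\textbf{The original analysis.} The only earlier proof of \eqref{eq:target} that we know is in \cite{fsnet}. We keep its two routine steps: the descent estimate for nonconvex SGD, as in Ghadimi and Lan \cite{gl}, and the chain-rule splitting of $\nabla\cL-\nabla L$. Two features of the remaining steps matter for comparison. First, the bound on the expected violation contains a term proportional to $T$, so the coefficient of $\gamma^K$ obtained there has order $T$. Second, the estimate quoted in \cite[Theorem~1]{fsnet} bounds the error of the $k$th correction iterate by a constant times $\gamma^{k-1}$ times the initial violation gap. This fails for a quadratic violation near its minimizer, since the error is linear in the starting point and the gap is quadratic. The classical argument bounds the \emph{squared} error in this way, and so yields only $\gamma^{K/2}$ in \eqref{eq:target}. Lemma~\ref{lem:fs} restores the stated rate.

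\textbf{Gradient descent under the PL condition.} The classical contraction factor for function values is $\gamma$ \cite{polyak,kns}. Performance estimation gives better factors \cite{adz,hl}, and Cortild and Ketels \cite{ck} recently proved the sharp factor $\gamma^2$. They follow a normalized gradient-ascent flow, compare it with the quadratic upper bound, and optimize over its length to obtain a two-point characterization of the PL condition. Their theorem and a geometric series would also repair the original proof. The sharp rate, and the idea of ascending from the new iterate, appear in their work. Our version uses a single ball, needs neither a flow nor an optimization over lengths, and bounds the path length at the same time.

\textbf{Path lengths and variational principles.} Bounding the length of a trajectory by the square root of the gap is \L{}ojasiewicz's technique; see \cite{bdlm} for gradient flows and \cite{gbr} for gradient descent. Our one-step inequality has the form of Caristi's condition \cite{caristi}. The penalized maximization that proves it is the familiar finite-dimensional substitute for Ekeland's principle, used for example in \cite[Section~5]{dil}.

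\section{Setting: Training Through a Feasibility-Seeking Step}

We recall the model of \cite{fsnet}. Each input $x$ specifies an instance
\begin{equation}\label{eq:problem}
\min_{y\in\R^n}\ f(y;x)\quad\text{s.t.}\quad g(y;x)\le0,\quad h(y;x)=0,
\end{equation}
and an NN with weights $\theta\in\R^{n_\theta}$ proposes a point $y_\theta(x)\in\R^n$. Norms are Euclidean or spectral, and $J$ denotes a Jacobian. A function $\psi$ is $\ell$-smooth if its gradient is $\ell$-Lipschitz. It then satisfies the \emph{quadratic bound}
\[
\big|\psi(z)-\psi(s)-\langle\nabla\psi(s),z-s\rangle\big|\le\tfrac{\ell}{2}\|z-s\|^2 .
\]

\subsection{Feasibility-seeking step}

The violation of a point $s$ is $\phi(s;x)=\|h(s;x)\|^2+\|\max(g(s;x),0)\|^2$. A proposal $y$ is corrected by
\begin{equation}\label{eq:gd}
s_0=y,\qquad s_{k+1}=s_k-\tfrac{1}{L_\phi}\nabla\phi(s_k;x).
\end{equation}
Write $\FS^K(y;x)=s_K$ and $\FS(y;x)=\lim_k s_k$. For $y=y_\theta(x)$, denote these two points by $\hy^K_\theta(x)$ and $\hy_\theta(x)$. Let $M_x$ be the set of minimizers of $\phi(\cdot\,;x)$. If the instance is feasible, then $M_x$ is its feasible set.

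\subsection{Loss function}

Fix $\rho>0$ and put $F(y,\hy)=f(\hy;x)+\frac{\rho}{2}\|y-\hy\|^2$, with the dependence on $x$ left implicit. On training inputs $x_1,\dots,x_S$, the exact and the unrolled losses are
\[
\cL(\theta)=\frac1S\sum_{i=1}^S F\big(y_\theta(x_i),\hy_\theta(x_i)\big),\qquad
L(\theta)=\frac1S\sum_{i=1}^S F\big(y_\theta(x_i),\hy^K_\theta(x_i)\big).
\]
Training starts from a fixed $\theta_0$ and follows
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\eta\,\tgrad L(\theta_t),\qquad \E_t[\tgrad L(\theta_t)]=\nabla L(\theta_t),
\end{equation}
where $\E_t$ conditions on the past. Our analysis tracks one further quantity, the mean distance
\[
D(\theta)=\frac1S\sum_{i=1}^S\dist\big(y_\theta(x_i),M_{x_i}\big).
\]

\section{Convergence Analysis}

We treat the correction in Section~\ref{sec:fs} and training in Section~\ref{sec:train}. Section~\ref{sec:horizon} shows what cannot be improved. Assumptions~\ref{as:phi}--\ref{as:smooth} are those of \cite{fsnet}. As there, maps are differentiable wherever their Jacobians appear. The proofs are in Appendix~\ref{app}.

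\subsection{Convergence of the feasibility-seeking step}\label{sec:fs}

\begin{assumption}\label{as:phi}
For every $x$, the violation $\phi(\cdot\,;x)$ is $L_\phi$-smooth, attains its minimum value $\phi^\star(x)$, and obeys $\|\nabla\phi(s;x)\|^2\ge2\mu_\phi(\phi(s;x)-\phi^\star(x))$ on $\R^n$, where $\mu_\phi>0$.
\end{assumption}

We take $\mu_\phi\le L_\phi$, which is automatic unless $\phi$ is constant, and set $\kappa=L_\phi/\mu_\phi$ and $\gamma=1-1/\kappa$.

\begin{lemma}\label{lem:fs}
Under Assumption~\ref{as:phi}, the iteration \eqref{eq:gd} converges from every $y$ to a point of $M_x$, and
\[
\|\FS^K(y;x)-\FS(y;x)\|\le\sqrt{\kappa}\,\gamma^K\dist(y,M_x).
\]
\end{lemma}

The reason is geometric. Consider the ball centered at $s_{k+1}$ whose boundary passes through $s_k$. Smoothness keeps $\phi$ at most $\phi(s_k)$ on the whole ball, while the PL condition forces $\phi$ to climb between the center and some boundary point. The value at the center must therefore be well below $\phi(s_k)$.

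\subsection{Convergence of training}\label{sec:train}

\begin{assumption}[Boundedness]\label{as:bound}
Uniformly in $\theta$ and $x$,
\[
\|J_\theta y_\theta(x)\|\le B_N,\qquad
\|J_y\FS^K(y_\theta(x);x)\|\le B_{FS},\qquad
\|\nabla_{\hy}F(y_\theta(x),\hy_\theta(x))\|\le B_F .
\]
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
Each map $\hy\mapsto F(y,\hy)$ is $L_F$-smooth. The loss $L$ is $L_N$-smooth, and $L\ge L^\star$. For all $\theta$ and $x$,
\[
\|J_y\FS(y_\theta(x);x)-J_y\FS^K(y_\theta(x);x)\|\le L_{FS}\|\hy_\theta(x)-\hy^K_\theta(x)\|.
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:phi}--\ref{as:smooth} hold and let $T,K\ge1$. Run \eqref{eq:sgd} with $\eta=\eta_0/\sqrt T$, where $\eta_0>0$, and suppose $\E_t\|\tgrad L(\theta_t)\|^2\le G$ at every step. Put
\[
U=L(\theta_0)+\tfrac12L_N\eta_0^2G,\qquad
C_1=\frac{U-L^\star}{\eta_0},\qquad
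C_2=\sqrt\kappa\,B_N(\rho+L_{FS}B_F+B_{FS}L_F).
\]
Then some $t\in\{0,\dots,T-1\}$ satisfies both
\begin{align}
\E\|\nabla L(\theta_t)\|^2&\le C_1T^{-1/2},\label{eq:main1}\\
\E\|\nabla\cL(\theta_t)\|&\le\sqrt{C_1}\,T^{-1/4}+C_2R\,\gamma^K,\label{eq:main2}
\end{align}
where $R$ can be chosen as follows.
\begin{itemize}
\item[(a)] With no further hypothesis, $R=D(\theta_0)+B_N\eta_0\sqrt{GT}$.
\item[(b)] If the training instances are feasible and have finite optimal values, with mean $f^\star$, and if $K$ is large enough that $\kappa\gamma^{2K}\le\min\{1,\rho/(2L_F)\}$, then $R=U-f^\star+(B_F+1)^2/\rho$.
\end{itemize}
\end{theorem}

With the constants of the hypotheses held fixed, $U$ and $C_1$ depend on $K$ only through $L(\theta_0)$. This number tends to $\cL(\theta_0)$ by Lemma~\ref{lem:fs}, so it is bounded in $K$. Thus part~(a) is Theorem~2 of \cite{fsnet}, under exactly its hypotheses and for all $T$ and $K$, with a coefficient of order $\sqrt T$ where the original proof has one of order $T$. Part~(b) gives \eqref{eq:target} with constants free of both $T$ and $K$, beyond a threshold on $K$ that does not depend on $T$. It applies whenever the instances \eqref{eq:problem} have minimizers, which is how the learning task is posed in \cite[Section~3]{fsnet}.

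\subsection{Dependence on the training horizon}\label{sec:horizon}

One may ask whether Assumptions~\ref{as:phi}--\ref{as:smooth} alone give constants free of $T$ and $K$. They do not. The next result plays no part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop}
There are two feasible examples, with $\gamma=1/2$ and exact gradients, that behave as follows along any choice of iterates $t=t(T)$ with $\nabla L(\theta_t)\to0$ as $T\to\infty$.
\begin{itemize}
\item[(i)] The first satisfies the hypotheses of Theorem~\ref{thm:main}(a) for all $K$, with constants independent of $K$, and $\|\nabla\cL(\theta_t)\|\to1$ for every fixed $K$.
\item[(ii)] The second satisfies them for $K=1$ and has a finite optimal value, and $\|\nabla\cL(\theta_t)\|\to\infty$.
\end{itemize}
\end{proposition}

In (i), a bound $C(T^{-1/4}+\gamma^K)$ fails for large $T$ as soon as $C\gamma^K<1$. So part~(b) needs its condition on the optimal values, and by (ii) it also needs a threshold on $K$.

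\section{Conclusion}

Beyond the usual SGD estimate and the chain rule, the training guarantee for FSNet rests on two properties of the distance to feasibility. It bounds the unrolling error up to the factor $\sqrt\kappa\,\gamma^K$, and it is Lipschitz in the weights. For solvable instances and large $K$ it is also bounded by the loss plus a constant, thanks to the penalty $\frac\rho2\|y-\hy\|^2$. We have not revisited the separate results of \cite{fsnet} on truncated backpropagation and on convergence to minimizers. A natural next step is to treat quasi-Newton corrections, such as the L-BFGS method used in the experiments of \cite{fsnet}.

\appendix
\numberwithin{equation}{section}

\section{Analysis and Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:fs}}

\begin{proof}
Drop $x$ from the notation and put $r=\sqrt{2(\phi-\phi^\star)/\mu_\phi}$. The PL condition reads $\|\nabla\phi\|\ge\mu_\phi r$. Hence $\nabla r=\nabla\phi/(\mu_\phi r)$ has norm at least $1$ wherever $r>0$, and a step $s^+=s-\nabla\phi(s)/L_\phi$ has length $a\ge r(s)/\kappa$. Completing the square in the quadratic bound at $s$ gives
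\begin{equation}\label{eq:ball}
r(z)^2\le r(s)^2+\kappa\big(\|z-s^+\|^2-a^2\big)\qquad\text{for all }z.
\end{equation}

\textbf{One step.} We claim that
\begin{equation}\label{eq:key}
r(s^+)+a\le r(s).
\end{equation}
If $r(s^+)=0$, take $z=s^+$ in \eqref{eq:ball} and use $\kappa\ge1$. Otherwise fix $c\in(0,1)$, and let $z$ maximize $r(z)-c\|z-s^+\|$ over the ball $\|z-s^+\|\le a$. Comparison with the center gives $r(z)\ge r(s^+)+c\|z-s^+\|>0$. Moving from $z$ at unit speed along $\nabla r(z)$ raises $r$ at rate at least $1$ and the penalty at rate at most $c$, so $z$ is not an interior point. Thus $\|z-s^+\|=a$, and $r(s^+)+ca\le r(z)\le r(s)$ by \eqref{eq:ball}. Letting $c\to1$ proves \eqref{eq:key}.

\textbf{All steps.} Since $a\ge r(s)/\kappa$, inequality \eqref{eq:key} gives $r(s^+)\le\gamma r(s)$. It also telescopes, so
\[
\sum_{k\ge K}\|s_{k+1}-s_k\|\le r(s_K)\le\gamma^Kr(y).
\]
The iterates therefore converge to a zero of $r$ within $\gamma^Kr(y)$ of $s_K$. Finally, for any $s\in M$ we have $r(s)=a=0$ and $s^+=s$, so \eqref{eq:ball} gives $r(y)\le\sqrt\kappa\,\|y-s\|$. Hence $r(y)\le\sqrt\kappa\dist(y,M)$.
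\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{The unrolled loss.} The quadratic bound and \eqref{eq:sgd} give
$\E_jL(\theta_{j+1})\le L(\theta_j)-\eta\|\nabla L(\theta_j)\|^2+\frac12L_N\eta^2G$.
Take expectations, sum, and use $T\eta^2=\eta_0^2$:
\begin{equation}\label{eq:energy}
\E L(\theta_m)+\eta\sum_{j<m}\E\|\nabla L(\theta_j)\|^2\le U\qquad(0\le m\le T).
\end{equation}
For $m=T$, the smallest term of the sum is at most $(U-L^\star)/(\eta T)=C_1T^{-1/2}$. Let $t$ be its index. This proves \eqref{eq:main1}.

\textbf{The exact loss.} Fix $\theta$ and a training input $x$, and abbreviate $y=y_\theta(x)$, $\hy=\hy_\theta(x)$ and $\hy^K=\hy^K_\theta(x)$. Put $e=\|\hy^K-\hy\|$ and $d=\dist(y,M_x)$, so that $e\le\sqrt\kappa\,\gamma^Kd$ by Lemma~\ref{lem:fs}. Let $A,A_K$ be the Jacobians of $\FS,\FS^K$ at $y$, and let $b,b_K$ be the gradients of $F(y,\cdot)$ at $\hy,\hy^K$. By the chain rule, $\nabla\cL(\theta)-\nabla L(\theta)$ is the mean over the training inputs of
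\[
(J_\theta y)^\top\big[\rho(\hy^K-\hy)+(A-A_K)^\top b+A_K^\top(b-b_K)\big].
\]
By Assumptions~\ref{as:bound} and~\ref{as:smooth}, this vector has norm at most $B_N(\rho+L_{FS}B_F+B_{FS}L_F)\,e\le C_2\gamma^Kd$. Averaging, and applying Jensen's inequality to \eqref{eq:main1}, we get
\[
\E\|\nabla\cL(\theta_t)\|\le\sqrt{C_1}\,T^{-1/4}+C_2\gamma^K\,\E D(\theta_t).
\]
It remains to show that $\E D(\theta_t)\le R$.

\textbf{Part (a).} Distance to a set is $1$-Lipschitz, so $D$ is $B_N$-Lipschitz. Each SGD step has expected length at most $\eta\sqrt G$. Hence $\E D(\theta_t)\le D(\theta_0)+B_NT\eta\sqrt G=R$.

\textbf{Part (b).} Now $\hy\in M_x$ is feasible, so $F(y,\hy)\ge f^\star_x+\frac\rho2d^2$, where $f^\star_x$ is the optimal value of the instance. The condition on $K$ gives $e\le d$ and $L_Fe^2\le\frac\rho2d^2$. By the quadratic bound for $F(y,\cdot)$ at $\hy$,
\[
F(y,\hy^K)\ \ge\ F(y,\hy)-B_Fe-\frac{L_F}{2}e^2
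\ \ge\ f^\star_x+\frac\rho4d^2-B_Fd
\ \ge\ f^\star_x+d-\frac{(B_F+1)^2}{\rho}.
\]
Averaging gives $D(\theta)\le L(\theta)-f^\star+(B_F+1)^2/\rho$ for every $\theta$, and $\E L(\theta_t)\le U$ by \eqref{eq:energy}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

\begin{proof}
Both examples have a single input, $n=4$, $\rho=2$, and the one constraint $s_4/2=0$. Then $\phi=s_4^2/4$ satisfies Assumption~\ref{as:phi} with $L_\phi=1$ and $\mu_\phi=1/2$. The map $\FS^K$ multiplies the last coordinate by $q=2^{-K}$, and $\FS$ sets it to zero. Take $y_\theta=(\theta^1,\theta^2,w,w)$ for $\theta=(\theta^1,\theta^2)\in\R^2$, where $w=w(\theta^1)\ge1$ has bounded first and second derivatives. Then $B_N$ is finite, $B_{FS}=1$, and $L_{FS}=1$ works because $q\le qw$. Below we write $\theta=(u,v)$ and $\sigma(u)=\sqrt{1+u^2}$.

\textbf{Example (i).} Let $w=\sqrt{\sigma(u)}$ and
\[
f(s)=\arctan s_1-\sigma(s_1)+\sigma(s_2-s_4)+2s_3s_4-s_4^2 .
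\]
The Hessian of $f$ is bounded, and so is
$\nabla_{\hy}F(y_\theta,\hy_\theta)=\big(\tfrac1{1+u^2}-\sigma'(u),\ \sigma'(v),\ 0,\ -\sigma'(v)\big)$.
Since $-1+2q-q^2+(1-q)^2=0$, the terms in $w^2$ cancel, leaving
\[
L=\arctan u+\sigma(v-qw),\qquad \cL=\arctan u+\sigma(v).
\]
Thus $L$ is bounded below and has bounded gradient and Hessian, uniformly in $K$, and all hypotheses hold. Now fix $K$ and suppose $\nabla L\to0$. From $\partial_uL+qw'\,\partial_vL=1/(1+u^2)$ we get $|u|\to\infty$, so $w\to\infty$. From $\partial_vL=\sigma'(v-qw)$ we get $v-qw\to0$, so $v\to\infty$. Hence $\nabla\cL\to(0,1)$.

\textbf{Example (ii).} Let $K=1$, $w=\sigma(u)$, and $f(s)=\arctan s_1+2s_3s_4-5s_4^2$. The optimal value is $-\pi/2$, the Hessian of $f$ is bounded, and $\nabla_{\hy}F(y_\theta,\hy_\theta)=(\tfrac1{1+u^2},0,0,0)$. Here
\[
L=\arctan u,\qquad\cL=\arctan u+1+u^2,
\]
so all hypotheses hold. If $\nabla L\to0$, then $|u|\to\infty$ and $\|\nabla\cL\|\to\infty$.
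\end{proof}

\end{document}
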